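\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Bthr}{B_{\mathrm{thr}}}

\title{When Are Threshold Contracts Optimal\\ for Delegated Classification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client who outsources the training of a classifier can offer a fixed reward for passing an accuracy threshold. Saig, Talgam-Cohen and Rosenfeld proved that such a contract minimizes the required budget under monotone likelihood ratios (MLRP) and a concavity assumption. We replace these assumptions by necessary and sufficient conditions. For a strictly monotone learning curve, a threshold with partial payment at the cutoff is optimal for every cost vector if and only if the target outcome distribution single-crosses every mixture of the others. This condition is strictly weaker than MLRP and can be checked in linear time. Under it, we determine exactly when the partial payment is unnecessary, and the worst-case price of forbidding it. Under MLRP alone this price is $1+O(m^{-1/2})$ for $m$ validation samples and nondegenerate accuracy, and we find the sharp constant for binomial outcomes. Finally, under MLRP, a client who knows only the target distribution, or a single sample from it, needs at most twice the optimal budget. The factor two is best possible.
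\end{abstract}

\section{Introduction}

A provider who is hired to train a classifier can save money by quietly using less data. The client sees only the delivered model, whose validation score is a noisy signal of the work behind it. Her remedy is to let the payment depend on this score. The simplest way to do so is a \emph{threshold contract}, which pays the whole budget if the score reaches a given bar and nothing otherwise. It is natural to ask what she gives up by using one.

Saig, Talgam-Cohen and Rosenfeld~\cite{STR} formalized this setting as \emph{delegated classification}. Their main result \cite[Thm.~4]{STR} is that she gives up nothing if two conditions hold. The outcome distributions must satisfy the monotone likelihood ratio property (MLRP), and the probability of passing a particular bar must be concave in the provider's cost. Both conditions are restrictive. For any three or more fixed accuracy levels and costs, concavity fails once the validation set is large enough. MLRP can be destroyed by a small chance that training diverges. The experiments in~\cite{STR} nevertheless find thresholds to be optimal, or nearly so, well outside the reach of the theorem.

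Our main result identifies the exact condition. Call a contract a \emph{soft threshold} if it is a threshold contract that may pay a partial amount at the cutoff score itself. We prove that for a strictly monotone learning curve, soft thresholds are optimal for all costs if and only if the curve satisfies \emph{aggregate single crossing} (Theorem~\ref{thm:main}). Under this condition, two alternative actions always determine the budget. This gives a necessary and sufficient test for the optimality of an ordinary threshold, which contains the theorem of~\cite{STR} as a special case (Theorem~\ref{thm:binding}).

When that test fails, ordinary thresholds lose something, and we give a formula for the worst-case loss on each curve (Theorem~\ref{thm:price}). Under MLRP, the loss is controlled by the largest probability of a single score, whatever the costs and the number of actions (Theorems~\ref{thm:mlrp} and~\ref{thm:binomial}).

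We then consider a client with little information. The authors of~\cite{STR} close by asking whether simple contracts are also robust to partial knowledge. We give a positive answer with optimal constants, for a client who knows neither the provider's costs nor his alternatives to the target action (Theorems~\ref{thm:median} and~\ref{thm:accuracy}).

\subsection{Related work}

The optimality of soft thresholds \emph{under MLRP} is not new. The argument goes back to Karlin and Rubin~\cite{KR}, and cutoff rules are familiar in moral hazard with bounded payments~\cite{Innes,JKS,BG}. Kirkegaard~\cite{Kirk} studies the choice of a success criterion under a budget without the first-order approach. Most recently, Saig, Talgam-Cohen and Tolkowsky \cite[Props.~16 and~19]{STT} obtain thresholds, with partial payments on the boundary, in a multitask model under a multivariate MLRP. These works give sufficient conditions for the threshold form. We know of no earlier necessary and sufficient one. In statistics, Pfanzagl~\cite{Pf} derives monotone likelihood ratios from the existence of uniformly most powerful tests. Budget optimality asks for less, and leads to a weaker condition.

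The closest approximation result is due to Saig, Einav and Talgam-Cohen \cite[Thm.~2 and Prop.~2]{SET}. Under MLRP their cost-robust contract is a threshold, and is within a factor $(c_N-c_1)/(c_N-c_{N-1})$ of the optimal budget, where $c_1<\dots<c_N$ are the costs. That factor is unbounded over costs and does not improve with the validation size, and the contract uses the alternative outcome distributions. Other models of delegation study linear contracts~\cite{ABJH}, costly evaluation~\cite{Adaptive} and uncertain stopping times~\cite{Anytime}. The general comparison of simple and optimal contracts follows~\cite{DRT}.

We borrow three ideas. Single crossing of all nonnegative combinations of a family of functions was studied by Quah and Strulovici~\cite{QS}; see also~\cite{KLR}, and~\cite{KCW} for its relation to monotonicity after rescaling. Our condition is theirs up to the treatment of zeros. The reduction to two incentive constraints resembles the method of Ke and Ryan~\cite{KeRyan}. The use of a concave curve in quantile space to get a factor of two from a single sample or a median comes from auction theory~\cite{DRY,ADMW}.

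\section{Problem Setup}

We use the model of~\cite{STR}. An agent privately chooses an action $i\in\{1,\dots,N\}$, $N\ge2$, such as a training set size. A \emph{cost vector} is any $c$ with $0\le c_1<\dots<c_N$. The principal observes an outcome $j\in\Omega=\{0,\dots,m\}$, $m\ge1$, drawn from a distribution $f_i$. We call $F=(f_1,\dots,f_N)$ the \emph{learning curve}. In classification, $j$ counts correct predictions on $m$ validation samples. Then $f_i=\int\Bin(m,\alpha)\,d\mu_i(\alpha)$, where $\mu_i$ is the law of the classifier's true accuracy. The curve is \emph{binomial} if $f_i=\Bin(m,a_i)$ with $0<a_1<\dots<a_N<1$.

\paragraph{Contracts and tests.}
A contract is a vector $t\in\R_{\ge0}^\Omega$, and its budget is $\|t\|_\infty$. The agent maximizes $f_i\cdot t-c_i$ and breaks ties towards the higher action. A contract is \emph{min-budget} if it implements action $N$ with the least possible budget $B^*(c)$. It is \emph{budget-optimal} if it maximizes the expected outcome within a given budget.

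For $i<N$, let $d_i=f_N-f_i$ and $\delta_i=c_N-c_i$. A \emph{test} is a vector $\phi\in[0,1]^\Omega$. The contract $B\phi$ implements $N$ exactly when $B\ge B(\phi,c)$, where
\begin{equation}\label{eq:budget}
B(\phi,c)=\max_{i<N}\frac{\delta_i}{(d_i\cdot\phi)^+}\in(0,\infty].
\qquad\text{Hence}\qquad B^*(c)=\min_\phi B(\phi,c).
\end{equation}

\paragraph{Thresholds.}
For an integer $0\le k\le m+1$, let $\tau_k(j)=\mathbf 1[j\ge k]$. For $x=k+\theta$ with $k\le m$ and $\theta\in[0,1]$, let $\tau_x=(1-\theta)\tau_k+\theta\tau_{k+1}$. Multiples of $\tau_k$ are \emph{thresholds}, and multiples of $\tau_x$ are \emph{soft thresholds}. We write $\Bthr(c)=\min_kB(\tau_k,c)$ and
\[
D_i(x)=d_i\cdot\tau_x,\qquad D(x)=(D_1(x),\dots,D_{N-1}(x)).
\]
The function $D_i$ has slope $-d_i(k)$ on $[k,k+1]$, and $D_i(0)=D_i(m+1)=0$.

\paragraph{Structure of learning curves.}
The curve is \emph{strictly monotone} if more effort makes every bar more likely to be passed: $f_1\cdot\tau_k<\dots<f_N\cdot\tau_k$ for $1\le k\le m$. This holds whenever the laws $\mu_i$ are distinct and stochastically increasing, since binomial tails are strictly increasing in $\alpha$. The curve satisfies \emph{MLRP} if $f_{i'}/f_i$ is nondecreasing in $j$ for all $i<i'$. Under MLRP, let $j^*$ be the outcome at which $d_{N-1}$ changes from negative to nonnegative, and let $s_i=f_i\cdot\tau_{j^*}$. The assumption of \cite[Thm.~4]{STR}, called \emph{C-MLRP}, is that MLRP holds and $s_i$ is concave as a function of $c_i$.

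\section{Optimality of Threshold Contracts}

\subsection{The problem}\label{sec:problem}

Two examples show the limits of C-MLRP. Table~\ref{tab} summarizes what holds without it.

\paragraph{Large validation sets break concavity.}
Fix $N\ge3$ binomial accuracies and any costs, and let $m\to\infty$. The difference $s_N-s_{N-1}$ is the total variation distance between $f_N$ and $f_{N-1}$, which tends to $1$. Hence $s_{N-1}-s_{N-2}\to0$, and C-MLRP fails for all large $m$.

\paragraph{Failed runs break MLRP.}
Suppose that with probability $\eta\in(0,1)$ training diverges and yields accuracy $a_0\in(0,a_1)$:
\begin{equation}\label{eq:fail}
f_i=(1-\eta)\Bin(m,a_i)+\eta\Bin(m,a_0).
\end{equation}
As $m\to\infty$, the ratio $f_N(j)/f_1(j)$ tends to $1$ at $j=0$ and to $0$ at $j=\lfloor ma_1\rfloor$. So MLRP fails for all large $m$.

\begin{table}[t]
\centering\small
\caption{Worst-case ratio to the optimal budget, over all costs. All ratios are tight. The first two rows concern strictly monotone curves, and the third assumes $f_N>0$. Here $p=\max_{0<k<m}f_N(k)$ and $\sigma^2=ma_N(1-a_N)$. Decimal constants are rounded.}
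\label{tab}
\begin{tabular}{llll}
\toprule
Curve & Soft threshold & Threshold & Knowing only $f_N$\\
\midrule
No ASC & $>1$ (T\ref{thm:main}), can be unbounded & $>1$, can be unbounded & --\\
ASC & $1$ (T\ref{thm:main}) & Exact formula (T\ref{thm:price}) & --\\
MLRP & $1$ (classical) & $1/(1-p)$ (T\ref{thm:mlrp}) & $2-f_N(0)-f_N(m)$ (T\ref{thm:median})\\
Binomial & $1$ (classical) & $1+(0.261+o(1))/\sigma$ (T\ref{thm:binomial}) & $1.304+o(1)$ (T\ref{thm:accuracy})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Soft thresholds: A necessary and sufficient condition}

The right condition compares the target with \emph{mixtures} of cheaper actions, and concerns only the sign of the difference.

\begin{definition}[Aggregate single crossing; cf.~\cite{QS}]
A curve satisfies \emph{ASC} if for every $\lambda\in\R_{\ge0}^{N-1}$, the vector $d_\lambda=\sum_i\lambda_id_i$ has no outcomes $j<j'$ with $d_\lambda(j)>0>d_\lambda(j')$.
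\end{definition}

MLRP implies ASC, since it gives $f_N(j)d_\lambda(j')\ge f_N(j')d_\lambda(j)$ for $j<j'$, and $d_\lambda(j)>0$ forces $f_N(j)>0$. The converse fails: the curve in Eq.~(\ref{eq:fail}) satisfies ASC for every $m$, because its vectors $d_i$ are those of a binomial curve multiplied by $1-\eta$.

\begin{theorem}[Characterization]\label{thm:main}
For a strictly monotone curve, the following are equivalent.
\begin{enumerate}
\item[(i)] For every cost vector, some min-budget contract is a soft threshold.
\item[(ii)] The curve satisfies ASC.
\item[(iii)] For every test $\phi$ there is an $x$ such that $D_i(x)\ge d_i\cdot\phi$ for all $i<N$.
\end{enumerate}
Without monotonicity, (ii) still implies (iii), and implies (i) whenever $N$ is implementable. ASC can be decided with $O(Nm)$ arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For sufficiency, we move payment from low to high scores at an exchange rate that harms no incentive constraint. For necessity, we use the freedom in the costs to show that the best soft threshold against a given mixture is locally, and hence globally, the best test against it. Monotonicity alone gives no finite approximation (Remark~\ref{rem:unbounded}).

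The theorem extends to the principal's original problem, in which the top action may be unaffordable. It also yields a condition on the learning algorithm alone, independent of the validation set.

\begin{corollary}[Budget-optimal contracts]\label{cor:budget}
A strictly monotone curve has a budget-optimal soft threshold for every cost vector and every budget if and only if every prefix $(f_1,\dots,f_n)$, $2\le n\le N$, satisfies ASC.
\end{corollary}

\begin{corollary}[All validation sizes]\label{cor:latent}
Let the accuracy laws $\mu_1,\dots,\mu_N$ be distinct and stochastically increasing. Soft thresholds are min-budget for all $m$ and all costs if and only if, for every mixture $\nu$ of $\mu_1,\dots,\mu_{N-1}$, there is an $s\in[0,1]$ such that the signed measure $\mu_N-\nu$ is nonpositive on $[0,s)$ and nonnegative on $(s,1]$.
\end{corollary}

\subsection{Threshold contracts: Two binding actions}

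We next ask when the partial payment can be dropped. Say that action $i<N$ \emph{binds at $k$} if it minimizes $D_i(k)/\delta_i$. Let $B_{ii'}$ be the minimum budget when $i$ and $i'$, possibly equal, are the only alternatives to $N$.

\begin{theorem}[Exact condition for a threshold]\label{thm:binding}
Suppose ASC holds and $N$ is implementable.
\begin{enumerate}
\item[(a)] $B^*(c)=\max_{i,i'<N}B_{ii'}$.
\item[(b)] For $1\le k\le m$, we have $B(\tau_k,c)=B^*(c)$ if and only if there are actions $i,i'$, both binding at $k$, such that $d_i(j)\ge0$ for all $j\ge k$ and $d_{i'}(j)\le0$ for all $j<k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:binding}. In words, one binding action must stand in the way of raising the bar, and one in the way of lowering it. Under C-MLRP, concavity makes the slope $(s_N-s_i)/(c_N-c_i)$ smallest at $i=N-1$. So (b) holds with $k=j^*$ and $i=i'=N-1$, and the optimal contract is the two-action contract against $N-1$. This recovers \cite[Thm.~4]{STR}.

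\subsection{Threshold contracts: The price of dropping concavity}

Define the \emph{price of thresholds} of a strictly monotone curve as $\rho(F)=\sup_c\Bthr(c)/B^*(c)$. For $0<k<m$, the largest relative gains from raising and from lowering the bar across outcome $k$ are
\[
r_k=\max_{i<N}\frac{D_i(k+1)}{D_i(k)}-1,\qquad
\ell_k=\max_{i<N}\frac{D_i(k)}{D_i(k+1)}-1 .
\]
Call $k$ \emph{contested} if both are positive, that is, if $d_i(k)<0<d_{i'}(k)$ for some $i,i'$. Throughout, an empty maximum is $0$.

\begin{theorem}[Price of thresholds]\label{thm:price}
For a strictly monotone curve with ASC,
\[
\rho(F)=1+\max_{k\ \mathrm{contested}}\Big(\frac1{r_k}+\frac1{\ell_k}\Big)^{-1}.
\]
Consequently, a strictly monotone curve has a min-budget threshold for every cost vector if and only if there is one $k$ such that every $d_i$ is nonpositive below $k$ and nonnegative from $k$ on.
\end{theorem}

Exact optimality for all costs thus requires a common crossing point. Approximate optimality requires much less. Call a distribution $w>0$ on $\Omega$ a \emph{reference} for $F$ if $d_i/w$ is nondecreasing for every $i<N$. Under MLRP, $f_N$ is a reference whenever it is positive. The curve in Eq.~(\ref{eq:fail}) has the reference $\Bin(m,a_N)$.

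\begin{theorem}[Thresholds without concavity]\label{thm:mlrp}
Suppose $F$ has a reference $w$, and let $p=\max_{0<k<m}w(k)$. Then for all costs,
\[
\Bthr(c)\le \frac{B^*(c)}{1-p}.
\]
For every $w>0$ this factor is best possible, even among three-action MLRP curves with $f_N=w$. If $w$ is a mixture of distributions $\Bin(m,\alpha)$ with $\alpha\in[\gamma,1-\gamma]$ and $\gamma>0$, then $p\le\sqrt{\pi/(8m\gamma(1-\gamma))}$.
\end{theorem}

So large validation sets, which break C-MLRP, make thresholds nearly optimal. The rate $m^{-1/2}$ is attained by binomial curves. Let $\Phi$ denote the standard normal distribution function.

\begin{theorem}[Binomial curves]\label{thm:binomial}
Fix $a\in(0,1)$, and let $X\sim\Bin(m,a)$ and $\sigma^2=ma(1-a)$. The supremum of $\rho(F)$ over binomial curves with $a_N=a$ equals
\[
1+\max_{1\le k<ma}\Big(\frac{k(1-a)}{ma-k}+\frac{\Prob[X>k]}{\Prob[X=k]}\Big)^{-1}.
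\]
As $m\to\infty$ this is $1+(\kappa+o(1))/\sigma$, where $\kappa=\max_{z>0}\big(1/z+\Phi(z)/\Phi'(z)\big)^{-1}\approx0.261$.
\end{theorem}

Theorems~\ref{thm:price}--\ref{thm:binomial} are proved in Appendix~\ref{app:price}.

\section{Partial Information}

Now suppose the principal knows what good work looks like, but not the agent's costs or his other actions. She must fix a test $\phi$ and offer $B\phi$, where $B$ is her budget. Call $\phi$ an \emph{$R$-approximation} for a class of curves if $B(\phi,c)\le R\,B^*(c)$ for every curve in the class and every cost vector. Her offer then succeeds whenever a fully informed principal could succeed with budget $B/R$.

\paragraph{Knowing the target distribution.}
For a distribution $w>0$ and $q\in[0,1]$, let $\psi_q$ be the unique $\tau_x$ with pass probability $w\cdot\tau_x=q$. The main case is MLRP with $w=f_N$.

\begin{theorem}[Median and single sample]\label{thm:median}
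Consider the class of curves with reference $w$.
\begin{enumerate}
\item[(a)] For $q\in(0,1)$, the test $\psi_q$ is a $1/\min\{q,1-q\}$-approximation. In particular, the median test $\psi_{1/2}$ is a $2$-approximation.
\item[(b)] Let $R_w=2-w(0)-w(m)$ and $q=(1-w(0))/R_w$. Then $\psi_q$ is an $R_w$-approximation. No test has a smaller factor, even for two-action MLRP curves with $f_N=w$.
\item[(c)] For $Y\sim w$, the test $\phi(j)=\Prob[Y<j]+\frac12\Prob[Y=j]$ is a $2$-approximation.
\end{enumerate}
\end{theorem}

Part (a) shows that the guarantee degrades gradually if the median is misestimated. Part (c) can be used without knowing $w$, provided the principal can commit to a sealed benchmark. She obtains one independent score $Y\sim w$, hides it until delivery, and pays if the agent beats it, with ties decided by a fair coin.

\paragraph{Knowing the target accuracy.}
For binomial curves, it is better to set the bar about $0.73$ standard deviations below the expected score.

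\begin{theorem}[Optimal bar for binomial curves]\label{thm:accuracy}
Fix $a\in(0,1)$, let $\sigma^2=ma(1-a)$, and let $z_0\approx0.729$ be the positive solution of $\Phi(z)=e^{-z^2/2}$. As $m\to\infty$, the threshold at $k=\lceil ma-z_0\sigma\rceil$ is a $(1/\Phi(z_0)+o(1))$-approximation for binomial curves with $a_N=a$. No sequence of tests achieves an asymptotic factor smaller than $1/\Phi(z_0)\approx1.304$.
\end{theorem}

Both proofs are in Appendix~\ref{app:partial}.

\section{Discussion}

On strictly monotone curves, aggregate single crossing is exactly what makes soft thresholds optimal for all costs. Concavity serves only to remove the partial payment at the cutoff, and under MLRP that payment is worth little when the validation set is large. Our results assume a risk-neutral agent and a one-dimensional score, and we have not measured how often ASC holds on empirical curves. A natural next step is to find the corresponding exact condition for partially ordered outcomes, such as those of~\cite{STT}.

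\appendix
\section{Deferred proofs}

\paragraph{Notation.}
Let $v_j=(d_1(j),\dots,d_{N-1}(j))$, so that $d_\lambda(j)=\lambda\cdot v_j$. Inequalities between vectors are coordinatewise, and $e_j$ is the point mass at outcome $j$.

\subsection{The characterization}\label{app:main}

\begin{lemma}[Exchange]\label{lem:exchange}
For any two outcomes $j,j'$, exactly one of the following holds:
\begin{enumerate}
\item[(1)] some $\lambda\ge0$ satisfies $\lambda\cdot v_j>0>\lambda\cdot v_{j'}$;
\item[(2)] some $\theta\in[0,1]$ satisfies $(1-\theta)v_{j'}-\theta v_j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the segment joining $v_{j'}$ and $-v_j$. Under (1), $\lambda\cdot y<0$ for all $y\in L$, so $L$ misses the nonnegative orthant and (2) fails. If (2) fails, the compact convex set $L$ can be strictly separated from the orthant, which is a closed convex cone. This gives a $\lambda$ that is nonnegative on the orthant and negative on $L$. Thus $\lambda\ge0$, and the endpoints of $L$ give (1).
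\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(ii)$\Rightarrow$(iii).} Given $\phi$, let $j$ be the first outcome with $\phi(j)>0$, and $j'$ the last with $\phi(j')<1$. If either does not exist, or if $j\ge j'$, then $\phi$ already equals some $\tau_x$. Otherwise, ASC and Lemma~\ref{lem:exchange} give a $\theta$ as in (2). Decrease $\phi(j)$ by $s\theta$ and increase $\phi(j')$ by $s(1-\theta)$, where $s$ is the largest number that keeps $\phi$ in $[0,1]^\Omega$. The vector $(d_i\cdot\phi)_{i<N}$ changes by $s((1-\theta)v_{j'}-\theta v_j)\ge0$. Afterwards $\phi(j)=0$ or $\phi(j')=1$, while all other entries are unchanged. So $j'-j$ strictly decreases, and we reach some $\tau_x$ within $m$ steps.

\emph{(iii)$\Rightarrow$(i).} Apply (iii) to a minimizer in Eq.~(\ref{eq:budget}). Neither of these implications uses monotonicity, except to ensure that $B^*(c)<\infty$.

\emph{(i)$\Rightarrow$(ii).} Consider the convex set and the open cone
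\[
Z=\{(d_i\cdot\phi)_{i<N}:\phi\in[0,1]^\Omega\},\qquad C=\{y\in\R^{N-1}:y_1>\dots>y_{N-1}>0\}.
\]
By strict monotonicity, $D(x)\in Z\cap C$ for all $0<x<m+1$.

We claim that every $y\in Z\cap C$ satisfies $y\le D(x)$ for some $x$. Set $c_N=y_1$, and $c_i=y_1-y_i$ for $i<N$. This is a cost vector with $\delta=y$, and $B^*(c)\le1$ because $y\in Z$. By (i), some soft threshold of budget $B\le1$ implements $N$. We can write it as $B\tau_x$, since $\tau_{x'}$ is a multiple of $\tau_m$ when $x'>m$, and $\|\tau_{x'}\|_\infty=1$ otherwise. Then $BD(x)\ge y>0$, which proves the claim.

Fix a nonzero $\lambda\ge0$, and let $x^*$ maximize $\lambda\cdot D(x)$ on $[0,m+1]$. This function vanishes at the endpoints and is positive between them, so $y^*=D(x^*)$ lies in $Z\cap C$. Take any $y\in Z$. For small $\varepsilon>0$, the point $y^*+\varepsilon(y-y^*)$ lies in $Z\cap C$. By the claim and the choice of $x^*$,
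\[
\lambda\cdot\big(y^*+\varepsilon(y-y^*)\big)\le\lambda\cdot y^*,
\]
and so $\lambda\cdot y\le\lambda\cdot y^*$. Thus $\tau_{x^*}$ maximizes $d_\lambda\cdot\phi$ over \emph{all} tests. It must equal $1$ where $d_\lambda>0$, and $0$ where $d_\lambda<0$. Since $\tau_{x^*}$ is nondecreasing, no positive entry of $d_\lambda$ precedes a negative one.

\emph{Deciding ASC.} Discard the outcomes with $v_j=0$. If some $\lambda$ violates ASC, then a small perturbation within the orthant still does, and has $\lambda\cdot v_j\ne0$ for all remaining $j$. The sign then changes from positive to negative between two consecutive remaining outcomes. So it suffices to check (2) for at most $m$ consecutive pairs. Each check intersects $N-1$ intervals of values of $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
By strict monotonicity, the principal strictly prefers higher actions. Suppose every prefix satisfies ASC, and let $B\phi$ be budget-optimal for budget $B$ and induce action $n$. If $n=1$, the zero contract is optimal. Otherwise, apply Theorem~\ref{thm:main}(iii) to the prefix ending at $n$. Under the resulting contract $B\tau_x$, action $n$ is weakly better for the agent than every lower action, so he chooses an action that is at least $n$.

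Conversely, fix $n\ge2$ and costs $c_1<\dots<c_n$, and let $B$ be the minimum budget of the prefix. Give the later actions costs above $c_n+B$, so that they are never chosen within budget $B$. A budget-optimal soft threshold then implements $n$, and is min-budget for the prefix. By Theorem~\ref{thm:main}, the prefix satisfies ASC.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Let $\lambda$ be the weights of $\nu$, and let $\xi=\mu_N-\nu$. Then $d_\lambda(j)=\binom mj\int\alpha^j(1-\alpha)^{m-j}d\xi$. By Theorem~\ref{thm:main}, we must show that $s$ exists if and only if, for every $m$, no positive entry of $d_\lambda$ precedes a negative one.

Suppose $s$ exists. For $j<j'$ and $l=j'-j$, the function
\[
\alpha^j(1-\alpha)^{m-j'}\big[(\alpha(1-s))^l-(s(1-\alpha))^l\big]
\]
is nonpositive below $s$, zero at $s$, and nonnegative above $s$. Integrating it against $\xi$ gives
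\[
(1-s)^l\,d_\lambda(j')\big/\tbinom m{j'}\ \ge\ s^l\,d_\lambda(j)\big/\tbinom mj ,
\]
which excludes $d_\lambda(j)>0>d_\lambda(j')$.

Conversely, for each $m$ choose $k_m\in\Omega$ with $d_\lambda\le0$ below $k_m$ and $d_\lambda\ge0$ above $k_m$. Pass to a subsequence along which $k_m/m\to s$. Let $h\ge0$ be continuous on $[0,1]$, with compact support in $(s,1]$. Then $\sum_jh(j/m)d_\lambda(j)\ge0$ for large $m$ in the subsequence. This sum is the $\xi$-integral of the $m$th Bernstein polynomial of $h$, and these polynomials converge uniformly to $h$. So $\int h\,d\xi\ge0$, and $\xi$ is nonnegative on $(s,1]$. The argument on $[0,s)$ is symmetric.
\end{proof}

\begin{remark}[Monotonicity is not enough]\label{rem:unbounded}
Let $m=4$, $N=3$, $\varepsilon\in(0,1)$, and let $f_3$ be uniform. Set $\delta=(1/10,\varepsilon/20)$, and define $f_1,f_2$ by
\[
(D_1(k))_{k=1}^3=\delta_1(\varepsilon,\varepsilon,1),\qquad (D_2(k))_{k=1}^3=\delta_2(1,\varepsilon,\varepsilon).
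\]
These are distributions since $|d_i(j)|\le1/10$, and the curve is strictly monotone. The test $(\tau_1+\tau_3)/2$ shows that $B^*\le2$. Every soft threshold needs budget at least $1/\varepsilon$, because of action $1$ if $x\le2$, and because of action $2$ if $x\ge2$.
\end{remark}

\subsection{Two binding actions}\label{app:binding}

\begin{proof}[Proof of Theorem~\ref{thm:binding}]
(a) Let $B=\max_{i,i'}B_{ii'}$. Clearly $B\le B^*(c)$. By ASC, a negative slope of $D_i$ is never followed by a positive one. So $I_i=\{x:BD_i(x)\ge\delta_i\}$ is a closed interval. ASC is preserved when alternatives are removed, so Theorem~\ref{thm:main} shows that $I_i\cap I_{i'}\ne\emptyset$ for all $i,i'$. The largest left endpoint $x$ of these intervals therefore lies in all of them, and $B\tau_x$ implements $N$.

(b) Let $G(x)=\min_iD_i(x)/\delta_i$. By Theorem~\ref{thm:main}, $\max G=1/B^*(c)$, so we must decide when $k$ maximizes $G$. Suppose $i,i'$ are as stated. For $x\ge k$ we have $G(x)\le D_i(x)/\delta_i\le D_i(k)/\delta_i=G(k)$. For $x\le k$ the same holds with $i'$.

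Now suppose no suitable $i$ exists. Then each binding action $i$ has a first outcome $j_i\ge k$ with $d_i(j_i)<0$. Let $J$ be the largest $j_i$, attained by $i_0$. For $k\le j<J$, we have $d_{i_0}(j)\ge0$ by the choice of $J$, and $d_{i_0}(j)\le0$ by ASC. Hence $d_{i_0}(j)=0$. It follows that $v_j\le0$ for these $j$: if $d_i(j)>0$ for some $i$, then $d_{i_0}+\varepsilon d_i$ would violate ASC at $(j,J)$ for small $\varepsilon>0$.

Therefore $D(J)=D(k)-\sum_{k\le j<J}v_j\ge D(k)$. This gives $D_i(J)/\delta_i>G(k)$ for every nonbinding action, and for every binding action with $j_i<J$. The remaining actions have $D_i(J)/\delta_i\ge G(k)$ and positive slope on $[J,J+1]$. So $G(J+\varepsilon)>G(k)$ for small $\varepsilon>0$, and $k$ is not optimal.

If no suitable $i'$ exists, replace each $d_i(j)$ by $-d_i(m-j)$. This preserves ASC and replaces $D_i(x)$ by $D_i(m+1-x)$, so the preceding argument applies at $m+1-k$.
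\end{proof}

\subsection{The price of thresholds}\label{app:price}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Upper bound.} Fix costs, and let $\tau_x$ be optimal, where $x=k+\theta$ and $\theta\in[0,1]$. If $k=0$ then $D(x)\le D(1)$, and if $k=m$ then $D(x)\le D(m)$. In both cases a threshold is optimal. Otherwise, for every $i$,
\begin{equation}\label{eq:round}
D_i(x)\le(1+\theta r_k)D_i(k),\qquad D_i(x)\le(1+(1-\theta)\ell_k)D_i(k+1).
\end{equation}
Thus $\Bthr/B^*\le1+\min\{\theta r_k,(1-\theta)\ell_k\}$. The minimum is at most $0$ if $k$ is not contested, and at most $(1/r_k+1/\ell_k)^{-1}$ if it is.

\emph{Lower bound.} Let $k$ be contested, and take $\theta=\ell_k/(r_k+\ell_k)$ and $x=k+\theta$. Both factors in Eq.~(\ref{eq:round}) then equal $R=1+(1/r_k+1/\ell_k)^{-1}$. Since $D(x)\in C$, there is a cost vector with $\delta=D(x)$, and it has $B^*\le1$. Let $i$ attain $r_k$. Then $d_i(k)<0$, so $d_i\le0$ below $k$ by ASC. Hence $D_i(k')\le D_i(k)=\delta_i/R$ for all $k'\le k$. Likewise, if $i'$ attains $\ell_k$ then $d_{i'}(k)>0$, and $D_{i'}(k')\le D_{i'}(k+1)=\delta_{i'}/R$ for all $k'\ge k+1$. So $\Bthr\ge R$.

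\emph{Common crossing.} If a common $k$ exists, then $\tau_k$ maximizes every $d_i\cdot\phi$, and is optimal for all costs. Conversely, suppose thresholds are optimal for all costs. Then ASC holds by Theorem~\ref{thm:main}, and the formula shows that no outcome is contested. Also $v_0<0<v_m$ by strict monotonicity. So each $v_j$ is nonnegative or nonpositive. By ASC with $\lambda=(1,\dots,1)$, all nonzero nonpositive $v_j$ precede all nonzero nonnegative ones.
\end{proof}

The next lemma is the classical argument of Neyman--Pearson and Karlin--Rubin, written in terms of pass probabilities. Let $q_k=w\cdot\tau_k$ and $g_i(q)=d_i\cdot\psi_q$.

\begin{lemma}[Concavity in the pass probability]\label{lem:concave}
If $w$ is a reference, then $d_i\cdot\phi\le g_i(w\cdot\phi)$ for every test $\phi$. Each $g_i$ is concave, is linear on each $[q_{k+1},q_k]$, and vanishes at $0$ and $1$. In particular $g_i\ge0$, and for $q\in[0,1]$ and $q'\in(0,1)$,
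\begin{equation}\label{eq:tent}
g_i(q)\ge\min\Big\{\frac q{q'},\frac{1-q}{1-q'}\Big\}\,g_i(q').
\end{equation}
\end{lemma}

\begin{proof}
Let $q=w\cdot\phi\in[q_{k+1},q_k]$ and $L=d_i(k)/w(k)$. The product $(\psi_q(j)-\phi(j))(d_i(j)-Lw(j))$ is nonnegative for every $j$: both factors are nonpositive below $k$, both are nonnegative above $k$, and the second vanishes at $k$. Summing over $j$ gives the first claim. The slope of $g_i$ on $[q_{k+1},q_k]$ is $d_i(k)/w(k)$, and $k$ decreases as $q$ increases, so $g_i$ is concave. Eq.~(\ref{eq:tent}) compares $g_i$ with its chords on $[0,q']$ and $[q',1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlrp}]
\emph{Upper bound.} We may assume $B^*<\infty$. By Lemma~\ref{lem:concave}, some $\psi_q$ with $q\in(0,1)$ is optimal. Say $q\in[q_{k+1},q_k]$. If $k=0$ or $k=m$, then $\tau_1$ or $\tau_m$, respectively, is at least as good. Otherwise Eq.~(\ref{eq:tent}) gives, for all $i$,
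\[
g_i(q_{k+1})\ge\frac{q_{k+1}}q\,g_i(q),\qquad g_i(q_k)\ge\frac{1-q_k}{1-q}\,g_i(q).
\]
The average of these two factors, with weights $q$ and $1-q$, is $1-w(k)\ge1-p$. So one of them is at least $1-p$, and the corresponding threshold needs budget at most $B^*/(1-p)$.

\emph{Tightness.} Let $f_3=w$ and $f_2=(1-\varepsilon)w+\varepsilon e_0$. Obtain $f_1$ from $f_2$ by halving the mass at $m$ and renormalizing. The ratios $f_3/f_2$ and $f_2/f_1$ are nondecreasing, so MLRP holds. Each step strictly lowers all tails at $1\le k\le m$, so the curve is strictly monotone. We have $d_2=\varepsilon(w-e_0)$, and as $\varepsilon\to0$, the vector $d_1$ tends to a positive multiple of $e_m-w$. Hence for $0<k<m$,
\[
\ell_k\ge\frac{w(k)}{q_{k+1}},\qquad r_k\ge\frac{w(k)}{1-q_k}-o(1).
\]
Theorem~\ref{thm:price} now gives $\rho(F)\ge1+w(k)/(1-w(k))-o(1)=1/(1-w(k))-o(1)$.

\emph{Binomial mixtures.} For $|u|\le\pi$, the characteristic function of $\Bin(m,\alpha)$ has modulus
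\[
\big(1-4\alpha(1-\alpha)\sin^2(u/2)\big)^{m/2}\le\exp\big(-2m\alpha(1-\alpha)u^2/\pi^2\big).
\]
By Fourier inversion, each point probability is at most $\sqrt{\pi/(8m\alpha(1-\alpha))}$. Averaging over $\alpha$ bounds $p$.
\end{proof}

For binomial curves, let $S_k(s)=\Prob[\Bin(m,s)\ge k]$. For $1\le k\le m$, its derivative is
\[
h_k(s)=m\tbinom{m-1}{k-1}s^{k-1}(1-s)^{m-k}.
\]
We also use the local and central limit theorems. For fixed $a$, $X\sim\Bin(m,a)$ and $z=(ma-k)/\sigma$, they state that, uniformly in the integer $k$,
\begin{equation}\label{eq:clt}
\sigma\Prob[X=k]=\Phi'(z)+o(1),\qquad \Prob[X\ge k]=\Phi(z)+o(1).
\end{equation}

\begin{lemma}[Extreme binomial alternatives]\label{lem:extreme}
For a binomial curve with $a_N=a$, and for $1\le k\le k'\le m$,
\[
\frac{S_{k'}(a)}{S_k(a)}\le\frac{D_i(k')}{D_i(k)}\le\frac{h_{k'}(a)}{h_k(a)}.
\]
The two bounds are approached as $a_i\to0$ and as $a_i\to a$, respectively.
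\end{lemma}

\begin{proof}
We have $D_i(k)=\int_{a_i}^ah_k(s)\,ds$. So the middle term is the $h_k$-weighted mean over $[a_i,a]$ of $h_{k'}/h_k$. This function is proportional to $(s/(1-s))^{k'-k}$, and is nondecreasing. Its mean is therefore nondecreasing in $a_i$, and has the stated limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
Lemma~\ref{lem:extreme} with $k'=k+1$ gives
\[
r_k\le\frac{(m-k)a}{k(1-a)}-1=\frac{ma-k}{k(1-a)},\qquad \ell_k\le\frac{\Prob[X=k]}{\Prob[X>k]}.
\]
In particular, only outcomes $k<ma$ can be contested. The accuracies $(\varepsilon,a-\varepsilon,a)$ approach both bounds at once as $\varepsilon\to0$. Theorem~\ref{thm:price} gives the exact formula.

With $z=(ma-k)/\sigma>0$, the $k$th term of the maximum, multiplied by $\sigma$, equals
\[
\Big[\Big(\frac1z-\frac{1-a}\sigma\Big)+\frac{\Prob[X>k]}{\sigma\Prob[X=k]}\Big]^{-1},
\]
where the expression in round brackets is positive. Fix $K>0$. By Eq.~(\ref{eq:clt}), this quantity is $(1/z+\Phi(z)/\Phi'(z))^{-1}+o(1)$ uniformly for $z\le K$. For $z>K$ it is at most $2\Phi'(K)+o(1)$. The available values of $z$ have spacing $1/\sigma\to0$ and become dense in $(0,K]$. Letting $m\to\infty$ and then $K\to\infty$ gives the limit $\kappa$.
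\end{proof}

\subsection{Partial information}\label{app:partial}

Let $M_i=\max_\phi d_i\cdot\phi$. By Eq.~(\ref{eq:budget}), $B^*\ge\max_i\delta_i/M_i$, with equality when $N=2$. So $\phi$ is an $R$-approximation if $d_i\cdot\phi\ge M_i/R$ for all $i$, and for $N=2$ with $f_1\ne f_2$ this is also necessary. If $w$ is a reference, Lemma~\ref{lem:concave} gives $M_i=\max_{1\le k\le m}D_i(k)$.

\begin{proof}[Proof of Theorem~\ref{thm:median}]
For each $i$, we have $M_i=g_i(q')$ for some $q'\in[q_m,q_1]=[w(m),1-w(0)]$. By Eq.~(\ref{eq:tent}),
\[
g_i(q)\ge\min\Big\{\frac q{1-w(0)},\frac{1-q}{1-w(m)}\Big\}M_i .
\]
This proves (a) and the upper bound in (b).

For the lower bound, let $\phi$ be an $R$-approximation, and let $q=w\cdot\phi$. For small $\varepsilon>0$, both $d_1=\varepsilon(w-e_0)$ and $d_1=\varepsilon(e_m-w)$ define two-action MLRP curves with $f_2=w$. In the first, $M_1=\varepsilon(1-w(0))$ and $d_1\cdot\phi\le\varepsilon q$. In the second, $M_1=\varepsilon(1-w(m))$ and $d_1\cdot\phi\le\varepsilon(1-q)$. Thus $Rq\ge1-w(0)$ and $R(1-q)\ge1-w(m)$. Adding these gives $R\ge R_w$.

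For (c), note that $\int_0^1\psi_q(j)\,dq=1-q_j+w(j)/2=\phi(j)$. Integrating Eq.~(\ref{eq:tent}) over $q$ gives $d_i\cdot\phi=\int_0^1g_i(q)\,dq\ge M_i/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Put $h_0=h_{m+1}=0$ and $H=\max_kh_k(a)$. Since $h_k(a)=m\Prob[\Bin(m-1,a)=k-1]$, the local limit theorem gives, uniformly in $k$,
\begin{equation}\label{eq:h}
h_k(a)/H=e^{-z^2/2}+o(1),\qquad z=(ma-k)/\sigma .
\end{equation}
Let $k=\lceil ma-z_0\sigma\rceil$, which lies in $\{1,\dots,m\}$ for large $m$. By Lemma~\ref{lem:extreme}, $D_i(k)\ge(h_k(a)/H)D_i(k')$ for $k\le k'\le m$, and $D_i(k)\ge S_k(a)D_i(k')$ for $1\le k'\le k$. Hence, uniformly over all alternatives,
\[
D_i(k)\ge\min\{S_k(a),h_k(a)/H\}\,M_i=(\Phi(z_0)+o(1))M_i .
\]

For the lower bound, let $\phi$ be an $R$-approximation. By Lemma~\ref{lem:concave} with $w=\Bin(m,a)$, so is the soft threshold $\tau_x$ with the same pass probability. Let $z=(ma-x)/\sigma$, and consider two-action curves with accuracies $(a_1,a)$.

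As $a_1\to0$, we have $M_1\to S_1(a)=1-(1-a)^m$, while $D_1(x)\le w\cdot\tau_x$. Eq.~(\ref{eq:clt}) gives $1/R\le\Phi(z)+o(1)$. As $a_1\to a$, we have $D_1(k')/(a-a_1)\to h_{k'}(a)$ for every integer $0\le k'\le m+1$. So Eq.~(\ref{eq:h}) gives
\[
1/R\le\max\{h_{\lfloor x\rfloor}(a),h_{\lceil x\rceil}(a)\}/H=e^{-z^2/2}+o(1).
\]
The limits in $a_1$ are taken with $m$ fixed, and the error terms are uniform in $x$ as $m\to\infty$. The first bound for $z\le z_0$, and the second for $z\ge z_0$, give $1/R\le\Phi(z_0)+o(1)$.
\end{proof}

\end{document}
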